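\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbf K}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}

\title{Finite convergence in polynomial optimization requires semidefinite blocks of unbounded size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BSOS and Sparse-BSOS hierarchies keep the size of their semidefinite constraints fixed, whereas in the standard SOS hierarchy it grows with the order. We prove that this growth is necessary to retain finite convergence, even if the dimension and the degree are fixed and any number of blocks is allowed. For infinitely many $d$, every objective-independent semidefinite hierarchy that solves all problems of degree $10$ on $[0,1]^9$ solved by the standard relaxation of order $d$ has blocks of size larger than $d/2-2$. For sparse hierarchies this happens already for quartics in $8$ variables that have a unique minimizer and that dense BSOS solves at its first step. In the other direction, a fixed size suffices for every dense problem with finitely many minimizers and an exact SOS certificate, and size two suffices for sparse problems with a unique nondegenerate minimizer.
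\end{abstract}

\section{Introduction}

Given $f,g_1,\ldots,g_m\in\R[\x]$, this paper is about relaxations of
\begin{equation}\label{pb}
f^*:=\min\{f(\x):\x\in\K\},\qquad \K:=\{\x\in\R^n:0\le g_j(\x)\le1,\ j=1,\ldots,m\},\tag{P}
\end{equation}
with $\K$ compact and nonempty. The standard SOS hierarchy of Lasserre \cite{las}, called PUT below, generically reaches $f^*$ in finitely many steps \cite{nie}. Its relaxation of order $d$ has a semidefinite block of size $\binom{n+d}{n}$. In its sparse version Sparse-PUT \cite{waki} the blocks are smaller but still grow with $d$.

To avoid this growth, Lasserre, Toh and Yang \cite{bsos} proposed the BSOS hierarchy, where the block size is chosen in advance. Weisser, Lasserre and Toh \cite{sbsos} adapted it to sparse problems. Many other convergent hierarchies with small blocks are now available \cite{ah,cjl,dw,kuang,mai}. We ask whether a hierarchy of this kind can have finite convergence whenever the standard one does.

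\subsection*{Motivation}
There is evidence for a positive answer. BSOS and Sparse-BSOS are exact on SOS-convex problems. SOS weights of degree two reach the optimum on many nonconvex test problems \cite{kuang}. In the experiments of \cite{sbsos}, passing from BSOS to Sparse-BSOS never delayed finite convergence.

Known obstructions do not decide the question. After Fawzi's result on $3\times3$ matrices \cite{fawzi}, Averkov \cite{averkov} proved that the SOS cone of degree $2k$ needs blocks of size $\binom{n+k}{n}$. For fixed dimension and degree this is a constant, and it is the size that BSOS uses. The order at which PUT becomes exact can be arbitrarily large in fixed dimension and degree \cite{sch05}, but a certificate of high degree might still consist of many small blocks. Cones of nonnegative polynomials may have no semidefinite representation \cite{sch18}, but the polynomials responsible defeat PUT as well. The same is true of the instances behind the optimal convergence rates announced in \cite{opt}.

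\subsection*{Contribution}
The answer is negative, and we identify large classes on which it becomes positive.
\begin{itemize}
\item No hierarchy with bounded block size solves all problems of degree $10$ on $[0,1]^9$ that PUT solves. Along a sequence of orders, the size needed to match PUT grows at least linearly (Theorem \ref{dense}). This holds for arbitrary semidefinite relaxations, with any number of blocks and auxiliary variables, provided they are drawn from a countable family fixed before the objective.
\item Sparsity and bounded size can each preserve finite convergence and yet destroy it when combined. We give quartics with a unique minimizer that are solved by the first dense BSOS relaxation and by Sparse-PUT, but not by sparse hierarchies of a prescribed block size (Theorem \ref{sparse}).
\item For dense problems with finitely many minimizers, however degenerate, a size depending only on $n$, $m$ and the degrees gives an exact certificate whenever PUT does (Theorem \ref{finite}).
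\item For $r$ nondegenerate minimizers that are distinguished by the overlaps of the sparsity pattern, sparse certificates with blocks of size $r+1$ exist (Theorem \ref{nondeg}).
\end{itemize}
Finally, on any problem with an exact Sparse-PUT certificate, SOS weights of degree $2k$ give error $O(d^{-k-1})$ at order $d$, and this exponent is optimal (Theorem \ref{rate}).

\paragraph{The obstruction.} Following Scheiderer \cite{sch18}, we translate an objective to a generic point and expand its certificate there. Unlike his examples, ours are locally sums of squares. They are built so that a local certificate must contain either a nonzero function vanishing to high order, or a prescribed nonpolynomial rational function. A small block cannot supply the former at a generic point, and no finite number of blocks can supply the latter.

\section{Preliminaries}

\subsection{Notation and definitions}
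We write $|\cdot|$ for the Euclidean norm and $\Sigma[\x;I]_k$ for the sums of squares (SOS) of degree at most $2k$ in the variables indexed by $I$. The \emph{constraints} are the $g_j$ and the $1-g_j$. A \emph{product} is a finite product of constraints, with repetitions allowed. Let $\cQ_d$ be the cone of sums $\sigma_0+\sum_c\sigma_cc$, where $c$ runs over the constraints, the weights are SOS, and all terms have degree at most $2d$. At order $d$, PUT maximizes $t$ subject to $f-t\in\cQ_d$.

On $[0,1]^n$ we take $g_j=x_j$. Then
\begin{equation}\label{unit}
\deg q\le2e\quad\Longrightarrow\quad C+q\in\cQ_{e+1}\ \text{ for all large }C,
\end{equation}
uniformly on bounded sets of $q$ and using only the variables of $q$. Indeed, put $X_j=2x_j-1$. We have $x_j(1-x_j)=(1-x_j)^2x_j+x_j^2(1-x_j)$, so telescoping gives $1-X^{2\alpha}\in\cQ_{e+1}$ for multi-indices of degree at most $e$. Now use $2(1\pm X^{\alpha+\beta})=(X^\alpha\pm X^\beta)^2+(1-X^{2\alpha})+(1-X^{2\beta})$.

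A \emph{relaxation} of $\K$ consists of a finite-dimensional affine space $Y$, finitely many affine maps $A_i$ from $Y$ to symmetric matrices, and a semialgebraic map $\y:\K\to Y$ with $A_i(\y(\x))\succeq0$. Its \emph{block size} is the largest size of an $A_i$. It \emph{solves} $f$ if there is an affine function $\Lambda$ on $Y$ with
\[
\Lambda(\y(\x))=f(\x)\ \text{ on }\K,\qquad \inf\{\Lambda(\y):\y\in Y,\ A_i(\y)\succeq0\ \forall i\}=f^*.
\]
A \emph{hierarchy} is a countable family of relaxations. For PUT and BSOS, $\y(\x)$ is a vector of monomials and the infimum is the dual moment program. Linear equations are absorbed in $Y$, linear inequalities are blocks of size one, and second-order cones reduce to blocks of size two. By semialgebraic choice, the definition covers every projected spectrahedron containing the truncated monomial vectors of $\K$.

\subsection{A sparsity pattern}
We keep the setting of \cite{sbsos} throughout. The dense case is $p=1$.

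\begin{assumption}
The variables are covered by cliques $I_1,\ldots,I_p$ and the $g_j$ by index sets $J_1,\ldots,J_p$ such that:
\begin{itemize}
\item $f\in\sum_\ell\R[\x;I_\ell]$, and the $g_j$ with $j\in J_\ell$ generate the algebra $\R[\x;I_\ell]$;
\item each $\K_\ell:=\{\x\in\R^{I_\ell}:0\le g_j(\x)\le1,\ j\in J_\ell\}$ is compact;
\item for $\ell\ge2$ the overlap $S_\ell:=I_\ell\cap(I_1\cup\cdots\cup I_{\ell-1})$ lies in an earlier clique, called the parent of $I_\ell$ (Running Intersection Property).
\end{itemize}
\end{assumption}

In Sparse-PUT each term of the certificate uses the variables and constraints of one clique. A relaxation is \emph{sparse} if each $A_i(\y(\x))$ depends only on the variables of one clique. Both Sparse-PUT and Sparse-BSOS are sparse in this sense.

\subsection{Preliminary results}

\begin{lemma}[Krivine \cite{krivine}; see \cite{sbsos}]\label{krivine}
A polynomial of $\R[\x;I_\ell]$ that is strictly positive on $\K_\ell$ is a nonnegative linear combination of products of the constraints of that clique.
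\end{lemma}

The next lemma is a form of the factorization theorem for lifts \cite{gpt,sch18}.

\begin{lemma}\label{factor}
To a relaxation of block size at most $b$ one can attach finitely many vector spaces $V$ of semialgebraic functions on $\K$, each of dimension at most $b$, with the following property. If the relaxation solves $f$, then $f-f^*$ is a finite sum $\sum_\nu q_\nu^2$ on $\K$, with each $q_\nu$ in one of these spaces. For a sparse relaxation, each $V$ consists of functions of one clique.
\end{lemma}
\begin{proof}
Replace $Y$ by the affine hull of the feasible set, and let $\y_0$ be a relative interior point of that set. Every $A_i(\y)$ annihilates $\ker A_i(\y_0)$, because $A_i(\y_0\pm\tau(\y-\y_0))\succeq0$ for small $\tau$. After removing these kernels, Slater's condition holds. Duality gives $Q_i\succeq0$ with $\Lambda-f^*=\sum_i\langle Q_i,A_i\rangle$ on $Y$. Put $B_i(\x):=A_i(\y(\x))^{1/2}$. Then $f-f^*$ is the sum of the squared entries of the matrices $Q_i^{1/2}B_i$. For each column of each $B_i$, take $V$ to be the span of its entries.
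\end{proof}

\begin{lemma}\label{generic}
Let $W$ be a finite-dimensional space of semialgebraic functions on a dense open semialgebraic subset of $[0,1]^n$. Let $v\in\R^n\setminus\{0\}$, and let $R(\tau)$ be a rational function that is not a polynomial. For almost every $\theta$, the functions in $W$ are analytic near $\theta$, and every $w\in W$ satisfies:
\begin{itemize}
\item[(a)] if $w(\theta+\tau v)=O(\tau^{\dim W})$, then $w(\theta+\tau v)=0$ for all small $\tau$;
\item[(b)] the germ of $w(\theta+\tau v)$ at $\tau=0$ is not $R(\tau)$.
\end{itemize}
\end{lemma}
\begin{proof}
The functions are analytic on an open semialgebraic set $U$ of full measure. A line parallel to $v$ meets $U$ in finitely many intervals. Restrict $W$ to one of them. If the restricted space is nonzero, the Wronskian of a basis is a nonzero analytic function, and (a) holds away from its isolated zeros.

If (b) fails at the parameter $\tau_0$, then by analytic continuation $R(\tau-\tau_0)$ belongs to the restricted space. Distinct real translates of $R$ are linearly independent, as one sees from a pole with largest real part. So (b) fails at finitely many points of the interval.

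The exceptional subset of $U$ is semialgebraic and meets each line parallel to $v$ in a countable set. By Fubini's theorem it is null.
\end{proof}

Both of our examples use the following quadratic forms in $s\in\R^3$:
\[
P_1:=s_2s_3+\varepsilon|s|^2,\qquad P_2:=s_1s_3+\varepsilon|s|^2,\qquad P_3:=s_1s_2+\varepsilon|s|^2 .
\]
At every $s\ne0$ one of them is positive, but certifying this with SOS weights takes high degree when $\varepsilon$ is small. The parity argument below is classical for quadratic modules; see \cite{pd}.

\begin{lemma}\label{forms}
There is an infinite set $\cB$ of positive integers such that for each $b\in\cB$ some $\varepsilon\in(0,1/3)$ has both of the following properties.
\begin{itemize}
\item[(a)] There are SOS forms $\mu_1,\mu_2,\mu_3$ of degree $2b$ such that $G-3|s|^{2b+2}$ is SOS, where $G:=\sum_i\mu_iP_i$.
\item[(b)] If $\eta_1,\eta_2,\eta_3$ and $\sum_i\eta_iP_i$ are sums of squares of real analytic germs at $0$, then $\eta_i=O(|s|^{2b})$ for all $i$.
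\end{itemize}
\end{lemma}
\begin{proof}
Call a nonzero triple of SOS forms $\mu_i$ of a common degree a \emph{solution for $\varepsilon$} if $\sum_i\mu_iP_i$ is SOS. Let $2e(\varepsilon)$ be the least degree of a solution. A solution remains one when $\varepsilon$ increases, so $e$ is nonincreasing.

We first show that $e(\varepsilon)$ is finite for $\varepsilon>0$. The product of $s_2s_3$, $s_1s_3$ and $s_1s_2$ is nonnegative, so $\sum_i\max(P_i,0)^2P_i>0$ on the unit sphere. Approximate the even functions $\max(P_i,0)$ on the sphere by forms $a_i$ of a common even degree. Then $\sum_ia_i^2P_i$ is positive definite. By Reznick's theorem \cite{reznick}, it becomes SOS after multiplication by a power of $|s|^2$.

Next, $e(\varepsilon)\to\infty$ as $\varepsilon\to0$. Otherwise a limit of normalized solutions of fixed degree would give
\[
\mu_1s_2s_3+\mu_2s_1s_3+\mu_3s_1s_2-\mu_0=0
\]
with SOS forms that are not all zero. The lexicographic leading monomial of a nonzero SOS has even exponents. Thus the nonzero summands have leading monomials in different parity classes, and they cannot cancel.

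Since $e$ is monotone and integer valued, there are arbitrarily large $b$ with $e(\varepsilon_0)=e(\varepsilon)=b$ for some $0<\varepsilon_0<\varepsilon<1/3$. These $b\ge1$ form $\cB$.

For (a), fix $\varepsilon_1\in(\varepsilon_0,\varepsilon)$ and a solution $(\mu_i)$ of degree $2b$ for $\varepsilon_0$. For $T\in GL_3(\R)$ near the identity, $P_i^{\varepsilon_1}-P_i^{\varepsilon_0}\circ T$ is positive definite. Hence $(\mu_i\circ T)$ is a solution for $\varepsilon_1$. Let $q^2\ne0$ be one of the squares in $\sum_i\mu_i$. The forms $q\circ T$ span all forms of degree $b$, because these $T$ are Zariski dense and $GL_3(\R)$ acts irreducibly on that space. Adding finitely many of these solutions, we obtain one for which $\sum_i\mu_i$ has a positive definite Gram matrix. Then $\sum_i\mu_i-c|s|^{2b}$ is SOS for some $c>0$. Passing from $\varepsilon_1$ to $\varepsilon$ adds $(\varepsilon-\varepsilon_1)|s|^2\sum_i\mu_i$ to $G$, and rescaling gives (a).

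For (b), suppose the $\eta_i$ are not all zero and let $2b'$ be their least order of vanishing. Their parts of degree $2b'$ are SOS, and so is the part of degree $2b'+2$ of $\sum_i\eta_iP_i$. This is a solution for $\varepsilon$, so $b'\ge b$.
\end{proof}

\section{Main result}

For a polynomial $f_0$ and $\theta\in[1/3,2/3]^n$, put $f_\theta(\x):=f_0(\x-\theta)$.

\subsection{Dense relaxations}

\begin{theorem}\label{dense}
Let $\K=[0,1]^9$ and $b\in\cB$. There is a polynomial $f_0$ of degree $10$ such that:
\begin{itemize}
\item[(a)] for every $\theta$ we have $f_\theta^*=0$ and $f_\theta\in\cQ_{2b+4}$, so PUT is exact at order $2b+4$;
\item[(b)] a hierarchy of block size at most $b$ solves $f_\theta$ only for $\theta$ in a set of measure zero.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\varepsilon,\mu_i,G$ from Lemma \ref{forms} and write $\x-\theta=(s,u,z)\in\R^3\times\R^5\times\R$. Sums over $i$ run from $1$ to $3$. For a large constant $M$ define
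\begin{align*}
E_i&:=(1-s_1)(u_i^2+P_iu_4^2)-u_5^2,\\
f_0&:=\sum_iE_i^2+2z^2\Big(\sum_i(u_i^2+P_iu_4^2)+Mu_5^2\Big)+Mz^4.
\end{align*}
For any functions $\pi_i(s)$, set $\eta_i:=1+(1-s_1)\pi_i$. Expanding the squares shows that
\begin{equation}\label{id}
f_0=\sum_i(E_i-\pi_iz^2)^2+2z^2H+\Big(M-\sum_i\pi_i^2\Big)z^4,
\end{equation}
where
\[
H:=\sum_i\eta_iu_i^2+\Big(\sum_i\eta_iP_i\Big)u_4^2+\Big(M-\sum_i\pi_i\Big)u_5^2 .
\]

(a) Choose $\eta_i=(1-s_1)\mu_i+s_1^{2b}$. Then $\pi_i=(\eta_i-1)/(1-s_1)$ is a polynomial of degree at most $2b$. Since $\theta_1\ge1/3$, both $1-s_1$ and $2-3s_1$ are nonnegative combinations of $1$ and $1-x_1$. Hence $\eta_i\in\cQ_{b+1}$. Moreover
\[
\sum_i\eta_iP_i=(1-s_1)\big(G-3|s|^{2b+2}\big)+(2-3s_1)|s|^{2b+2}+\Big(|s|^{2b+2}+s_1^{2b}\sum_iP_i\Big).
\]
The last bracket is SOS, because $|s|^{2b}-s_1^{2b}$ and $|s|^2+\sum_iP_i$ are. So $\sum_i\eta_iP_i\in\cQ_{b+2}$. By \eqref{unit} we can fix $M$, independently of $\theta$, so that $M-\sum_i\pi_i$ and $M-\sum_i\pi_i^2$ lie in $\cQ_{2b+1}$. Now \eqref{id} gives $f_\theta\in\cQ_{2b+4}$, and $f_\theta$ vanishes when $u=0$ and $z=0$.

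(b) It suffices to treat one relaxation. Let $V$ range over its spaces from Lemma \ref{factor}. Discarding a null set, assume that their elements are analytic near $\theta$ and that
\begin{itemize}
\item Lemma \ref{generic}(a) holds for all $\partial_z\partial_{u_i}V$ and all rational directions in the $s$-space;
\item Lemma \ref{generic}(b) holds for the span of the squares of the elements of all $\partial_z\partial_{u_5}V$, the direction of $s_1$, and $R(\tau)=2M+6/(1-\tau)$.
\end{itemize}
Suppose that the relaxation solves $f_\theta$, so that $f_0=\sum_\nu q_\nu^2$ near the origin of the translated coordinates.

Since $f_0$ is a quartic form in $(u,z)$, each $q_\nu$ has no terms of degree less than two in $(u,z)$. Their quadratic parts $\hat q_\nu$ have coefficients analytic in $s$ and satisfy $f_0=\sum_\nu\hat q_\nu^2$. Setting $z=0$, we see that $\hat q_\nu(s,u,0)$ vanishes at all real common zeros of $E_1,E_2,E_3$.

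Subtract from $\hat q_\nu(s,u,0)$ the combination $\sum_ia_{\nu i}(s)E_i$ that removes $u_1^2,u_2^2,u_3^2$. The $a_{\nu i}$ are analytic because $1-s_1\neq0$. For $(u_4,u_5)$ near $(0,1)$, the equations $E_i=0$ have eight solutions $(\pm u_1,\pm u_2,\pm u_3)$. The remainder is multilinear in $u_1,u_2,u_3$ and vanishes at all of them, so it is zero. Therefore
\[
\hat q_\nu=\sum_ia_{\nu i}E_i+z\sum_{j=1}^5\beta_{\nu j}u_j+c_\nu z^2,\qquad \beta_{\nu j}(s)=\partial_z\partial_{u_j}q_\nu(s,0,0).
\]
Now take $\pi_i:=-\sum_\nu a_{\nu i}c_\nu$ in \eqref{id}. Comparing coefficients of $z^2$ gives $2H=\sum_\nu(\sum_j\beta_{\nu j}u_j)^2$. In particular
\begin{equation}\label{rows}
2\eta_i=\sum_\nu\beta_{\nu i}^2,\qquad 2\sum_i\eta_iP_i=\sum_\nu\beta_{\nu4}^2,\qquad 2M-2\sum_i\pi_i=\sum_\nu\beta_{\nu5}^2 .
\end{equation}

By Lemma \ref{forms}(b), $\beta_{\nu i}=O(|s|^b)$ for $i\le3$. The spaces $\partial_z\partial_{u_i}V$ have dimension at most $b$. So these germs vanish along every rational direction, and hence identically. Thus $\eta_i=0$, which means $\pi_i=-1/(1-s_1)$. The last equation in \eqref{rows} becomes $\sum_\nu\beta_{\nu5}^2=2M+6/(1-s_1)$, contrary to the choice of $\theta$.
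\end{proof}

Since $\cB$ is infinite, every hierarchy of bounded block size misses a problem of degree $10$ on $[0,1]^9$ that PUT solves. An exceptional set in (b) is unavoidable, because a hierarchy may include $f_\theta\ge0$ as a linear inequality for countably many $\theta$.

\subsection{Sparse relaxations}
The previous example has infinitely many minimizers. With sparsity, one is enough. Consider the cliques
\[
I_1=\{1,2,3,4\},\qquad I_2=\{1,2,3,5,7\},\qquad I_3=\{1,2,3,6,8\},
\]
which have the Running Intersection Property.

\begin{theorem}\label{sparse}
Let $\K=[0,1]^8$ and $b\in\cB$. There is a quartic $f_0$ with this sparsity pattern such that:
\begin{itemize}
\item[(a)] every $f_\theta$ is SOS and has $\theta$ as its only zero in $\K$, so dense BSOS with SOS degree four is exact at its first step;
\item[(b)] every $f_\theta$ has an exact Sparse-PUT certificate of order $2b+4$;
\item[(c)] a hierarchy of sparse relaxations of block size at most $b$ solves $f_\theta$ only for $\theta$ in a set of measure zero.
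\end{itemize}
\end{theorem}

It is known that PUT can be exact when Sparse-PUT is not \cite{nd,nqtz}. Our use of a nonpolynomial partial minimum is modelled on examples of that kind. Here Sparse-PUT is exact, and the failure is caused by the bound on the block size.

\begin{proof}
Take $\varepsilon,\mu_i,G$ from Lemma \ref{forms} and write $\x-\theta=(s,u_1,u_2,u_3,w_2,w_3)$. For a small $\gamma>0$, put $E_i:=P_i+u_i^2$ and
\begin{equation}\label{quartic}
f_0:=\sum_{i=1}^3E_i^2+(w_2+s_1w_3-\gamma s_1)^2+(s_1w_2-w_3)^2 .
\end{equation}
The terms in $w_2w_3$ cancel. So $f_0=\sum_i(E_i^2+a_i)$ with $a_1:=0$ and
\[
a_2:=(1+s_1^2)w_2^2-2\gamma s_1w_2,\qquad a_3:=(1+s_1^2)w_3^2-2\gamma s_1^2w_3+\gamma^2s_1^2 .
\]
With $\chi:=1/(1+s_1^2)$ we have
\begin{equation}\label{square}
a_i+(-1)^i\gamma^2s_1^2\chi=(1+s_1^2)(w_i-\gamma s_1^{i-1}\chi)^2,\qquad i=2,3 .
\end{equation}

(b) The polynomial $\tilde\chi:=\sum_{j=0}^b(-s_1^2)^j$ agrees with $\chi$ modulo $s_1^{2b+2}$. Hence, for $i=2,3$,
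\[
\tilde a_i:=a_i+(-1)^i\gamma^2s_1^2\tilde\chi=(1+s_1^2)(w_i-\gamma s_1^{i-1}\tilde\chi)^2+\gamma s_1^{2b+2}R_i,
\]
where $R_i$ is a polynomial in $(\gamma,s_1,w_i)$ of degree at most $2b+4$ in $(s_1,w_i)$. Put $\tilde a_1=R_1=0$. For $t>0$ the clique polynomials
\[
F_i:=E_i^2+\tilde a_i+2t(G/3-\mu_iP_i)=(E_i-t\mu_i)^2+2t\mu_iu_i^2+\tfrac23tG-t^2\mu_i^2+\tilde a_i
\]
add up to $f_0$. Choose $C$ such that every $C|s|^{4b}-\mu_i^2$ is SOS, which is possible since $|s|^{4b}$ has a positive definite Gram matrix. Lemma \ref{forms}(a) then gives
\begin{equation}\label{cert}
F_i=\sigma_i+t|s|^{2b+2}\big(1-tC|s|^{2b-2}\big)+s_1^{2b+2}(t+\gamma R_i),
\end{equation}
with $\sigma_i\in\Sigma[\x;I_i]_{2b+3}$. Fix first $t$ and then $\gamma$ small enough, independently of $\theta$. By \eqref{unit}, the two brackets are then positive on $\K$ and belong to $\cQ_{b+3}$, using only the variables of $I_i$. This proves (b).

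(a) At a zero of $f_\theta$ in $\K$, every term of \eqref{cert} vanishes, so $s=0$. Then \eqref{quartic} gives $u=0$ and $w=0$.

(c) Fix one sparse relaxation and its spaces $V$. Discarding a null set, assume that
\begin{itemize}
\item Lemma \ref{generic}(a) holds for all $V$ and all directions $v_\zeta:=(\zeta,\sqrt{-P_1(\zeta)},0,0,0,0)$ with $\zeta\in\mathbb Q^3$ and $P_1(\zeta)<0$;
\item Lemma \ref{generic}(b) holds for the span of the squares of the elements of all $V$, the direction of $s_1$, and $R(\tau)=\varepsilon^2\tau^4+\gamma^2\tau^2/(1+\tau^2)$.
\end{itemize}
Suppose that the relaxation solves $f_\theta$. Grouping the squares by clique, we get $f_0=\Phi_1+\Phi_2+\Phi_3$ near the origin. The germs $\varphi_i:=\Phi_i-E_i^2-a_i$ add up to zero, and different cliques share only $s$. So each $\varphi_i$ depends only on $s$. Define
\[
\psi_1:=\varphi_1,\qquad\psi_2:=\varphi_2-\gamma^2s_1^2\chi,\qquad\psi_3:=\varphi_3+\gamma^2s_1^2\chi .
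\]
These also add up to zero. Substitute $w_i=\gamma s_1^{i-1}\chi$ in $\Phi_i$ for $i=2,3$. By \eqref{square}, each of the three germs $E_i^2+\psi_i$ is a sum of squares of analytic germs in $(s,u_i)$.

By Weierstrass division, such a germ is congruent modulo $E_i=u_i^2+P_i$ to a unique $\alpha(s)+u_i\beta(s)$. Its square is congruent to $\alpha^2-P_i\beta^2+2u_i\alpha\beta$. Uniqueness of the remainder yields
\begin{equation}\label{psi}
\psi_i=\omega_i-\eta_iP_i,
\end{equation}
where $\omega_i$ and $\eta_i$ are sums of squares of analytic germs in $s$. Thus $\sum_i\eta_iP_i=\sum_i\omega_i$. Lemma \ref{forms}(b) gives $\eta_i=O(|s|^{2b})$, so $\omega_i$ and $\psi_i$ are $O(|s|^{2b+2})$.

Along $\tau v_\zeta$ we have $E_1=0$ and $\Phi_1=\psi_1(\tau\zeta)$. Every function whose square occurs in $\Phi_1$ is therefore $O(\tau^{b+1})$ on this line, and so vanishes on it near $0$. The vectors $\zeta$ are dense in the nonempty open cone $\{P_1<0\}$. Hence $\psi_1=0$ and $\psi_2=-\psi_3$.

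By \eqref{psi}, both $\psi_2$ and $\psi_3$ are nonnegative near $0$ on the open cone $\{P_2<0,\ P_3<0\}$. This cone contains $(1,-1,-1)$ because $\varepsilon<1/3$. Therefore $\psi_2=0$, that is, $\varphi_2=\gamma^2s_1^2\chi$. On the $s_1$-axis we obtain $\Phi_2=R(s_1)$, contrary to the choice of $\theta$.
\end{proof}

\subsection{Sufficient conditions for finite convergence}
We now show that Theorem \ref{dense} needs infinitely many minimizers, and that the minimizer in Theorem \ref{sparse} has to be degenerate.

Let $\cC_d^k$ be the cone generated by the polynomials $h\sigma$, where $h$ is a product of at most $d$ constraints of a clique $I_\ell$ and $\sigma\in\Sigma[\x;I_\ell]_k$. Put
\[
\rho_d^k:=\sup\{t:f-t\in\cC_d^k\}.
\]
This is Sparse-BSOS with its scalar weights replaced by SOS weights of fixed degree, as was done for P\'olya-type certificates in \cite{kuang}. There are more blocks, but their largest size is unchanged.

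\begin{theorem}\label{finite}
For all $n,m,\delta$ there is $k=k(n,m,\delta)$ with the following property. Let $p=1$, let $f$ and the $g_j$ have degree at most $\delta$, and let \eqref{pb} have finitely many minimizers. If $f-f^*$ lies in the preordering $\mathcal T$ of all sums of products times squares, then $f-f^*\in\cC_d^k$ for some $d$. In particular this holds whenever PUT has an exact certificate.
\end{theorem}
\begin{proof}
We begin with a matrix form of Lemma \ref{krivine}, analogous to the matrix P\'olya theorem of \cite{sh}: if a polynomial matrix $A$ is positive definite on $\K$, then $A=\sum_ja_jv_jv_j^T$ with constant vectors $v_j$ and polynomials $a_j>0$ on $\K$. By compactness, $A(\K)$ lies in the interior of a cone generated by finitely many $v_jv_j^T$. A right inverse of the map $a\mapsto\sum_ja_jv_jv_j^T$ gives, for each point of $\K$, a polynomial solution $a$ that is positive near that point. Combine finitely many of these solutions with a partition of unity, and approximate the partition by polynomials that add up to one.

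Let $F:=f-f^*$ and let $Z$ be its zero set in $\K$. The number of components of a semialgebraic set is bounded in terms of its description, so $\#Z$ is bounded in terms of $n,m,\delta$. Put $\omega:=\prod_{\xi\in Z}|\x-\xi|^2$. The system $\x\in\K$, $F=0$, $\omega\ne0$ is infeasible. The effective Positivstellensatz \cite{lpr} gives
\[
\omega^{2M}+F_0=aF,\qquad F_0\in\mathcal T,\quad a\in\R[\x],
\]
with $M$ bounded in terms of $n$ and the number and degrees of these polynomials. For small $\epsilon>0$, Lemma \ref{krivine} gives $1-\epsilon a\in\mathcal T$. Hence
\[
F-\epsilon\omega^{2M}=(1-\epsilon a)F+\epsilon F_0=\sum_{\nu=1}^Nh_\nu r_\nu^2
\]
for some products $h_\nu$ and polynomials $r_\nu$.

Expand $\omega^{2M}=\sum_{i\ge1}q_i^2$, where each $q_i$ has $2M$ factors of the form $x_j-\xi_j$ for every $\xi\in Z$. The $q_i$ have the bounded degree $k:=2M\,\#Z$, and every monomial of degree $k$ is the leading form of one of them. So we can write $r_\nu=q_0+\sum_{i\ge1}u_iq_i$ with $\deg q_0<k$. For $q=(q_0,q_1,\ldots)$ and $u=(1,u_1,\ldots)$,
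\[
r_\nu^2+\tfrac\epsilon N\omega^{2M}=q^T\big(uu^T+\tfrac\epsilon N\operatorname{diag}(0,1,\ldots,1)\big)q .
\]
This matrix is positive definite everywhere. By the first paragraph and Lemma \ref{krivine}, the left side lies in some $\cC_d^k$. Finally,
\[
F=\sum_\nu\Big(h_\nu\big(r_\nu^2+\tfrac\epsilon N\omega^{2M}\big)+(1-h_\nu)\tfrac\epsilon N\omega^{2M}\Big),
\]
and $1-h_\nu$ is a sum of products by telescoping.
\end{proof}

Call a zero $\xi\in\K$ of $F$ \emph{nondegenerate} if there are constraints $c_i$ active at $\xi$ and numbers $\lambda_i>0$, $\kappa\ge0$ such that
\begin{equation}\label{aug}
F-\sum_ic_i(\lambda_i-\kappa c_i)\quad\text{has zero gradient and positive definite Hessian at }\xi .
\end{equation}
This condition depends only on the $2$-jet of $F$, and it gives quadratic growth on $\K$ near $\xi$. By Finsler's lemma it follows from the constraint qualification, strict complementarity and second order sufficiency assumed in \cite{nie}.

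\begin{theorem}\label{nondeg}
Suppose that $f-f^*$ has exactly $r$ zeros in $\K$, all nondegenerate, and that they have distinct projections on every overlap $S_\ell$. Then $f-f^*$ is a sum of terms $h\,q(a^T\x)^2$, where $h$ is a product for a clique, $a$ is an integer vector supported on that clique, and $q$ is univariate of degree at most $r$.
\end{theorem}

The overlap condition is void if $p=1$ or $r=1$. Bounding $|a|$ and the number of factors of $h$ by $d$ gives a sparse hierarchy of block size $r+1$ that solves all these problems. Step 2 below refines the argument of \cite{gns}. Step 3 is in the spirit of the certificates with zeros in \cite{bss}.

\begin{proof}
Let $Z$ be the set of minimizers. A \emph{transfer} subtracts a polynomial in the variables $S_\ell$ from the summand of $I_\ell$ and adds it to that of the parent. Any two decompositions of a polynomial along the cliques differ by transfers, as one sees by treating $\ell=p,\ldots,2$ in turn.

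\emph{Step 1: local splitting.} Fix $\xi\in Z$ and apply \eqref{aug} to $f-f^*$. Under the Running Intersection Property, a positive semidefinite matrix supported on $\bigcup_\ell I_\ell\times I_\ell$ is a sum of positive semidefinite matrices supported on the cliques \cite{agler}. Subtracting small multiples of the clique identity matrices first, we split the Hessian in \eqref{aug} into parts that are positive definite on their cliques. Assign each higher Taylor monomial and each term $c_i(\lambda_i-\kappa c_i)$ to a clique containing it. This decomposes $f-f^*$ so that every summand has a nondegenerate zero at the projection of $\xi$.

The overlaps distinguish the points of $Z$, so we can interpolate the $2$-jets of the transfers between these $r$ decompositions. We obtain one decomposition $\sum_\ell F_\ell$ with this property for all $\xi\in Z$.

\emph{Step 2: global splitting.} We make each $F_\ell$ positive on $\K_\ell$ off the projection of $Z$, without changing these jets. Suppose $p\ge2$, and let $s$ denote the variables $S_p$. Let $A(s)$ be the minimum of $F_p$ on the fibre of $\K_p$ over $s$. Let $B(s)$ be the minimum of $\sum_{\ell<p}F_\ell$ on the fibre of the feasible set of the first $p-1$ cliques. Both are lower semicontinuous, with value $+\infty$ on empty fibres.

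We have $A+B\ge0$, with equality exactly on the projection $Z'$ of $Z$. On $Z'$ both minima are zero, and they are attained at unique points because $Z\to Z'$ is injective. Compactness and quadratic growth give $A,B\ge c\operatorname{dist}(s,Z')^2$ near $Z'$, for some $c>0$. A partition of unity now yields a continuous $\psi_0$ that vanishes near $Z'$ and satisfies $-B<\psi_0<A$ off $Z'$.

Let $\omega:=\prod_{\zeta\in Z'}|s-\zeta|^4$. Approximate $\psi_0/\omega$ uniformly on a large ball by a polynomial, and multiply back by $\omega$. The resulting polynomial $\psi$ satisfies the same strict inequalities and has zero $2$-jets on $Z'$. Transfer $\psi$ from $I_p$ to its parent, and repeat with the first $p-1$ cliques.

\emph{Step 3: one clique.} We may now assume $p=1$. Write $F=f-f^*$. For integer vectors $a$ such that $a^T\x$ is injective on $Z$, put $q_a:=\prod_{\xi\in Z}a^T(\x-\xi)$. Their common complex zero set is $Z$. At $\xi\in Z$, the polynomial $q_a^2$ is a unit times $(a^T(\x-\xi))^2$, and these squares span the quadratic forms in $\x-\xi$. Hence finitely many $q_a^2$ generate $\mathfrak m^2$, where $\mathfrak m$ is the ideal of $Z$.

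Let $e_\xi$ be the Lagrange interpolation polynomials for $Z$ in one such variable $a^T\x$. For each $\xi$ and each $c_i$ in \eqref{aug} at $\xi$, choose a polynomial $u_{\xi i}$ such that $u_{\xi i}e_\xi^2$ has the $1$-jet of $\lambda_i-\kappa c_i$ at $\xi$. Give $u_{\xi i}$ small positive values at the other points of $Z$. Then $F':=F-\sum u_{\xi i}c_ie_\xi^2$ lies in $\mathfrak m^2$ and has positive definite Hessians on $Z$.

The directions $a$ are dense. After enlarging our finite set of them, each of these Hessians is a combination of all the $aa^T$ with positive coefficients. Interpolation gives polynomials $u_a$, positive on $Z$, with $F'-\sum_au_aq_a^2\in\mathfrak m^3$. This remainder can be absorbed by adding elements of $\mathfrak m$ to the $u_a$.

We have obtained $F=\sum_ju_jt_j$, where the $t_j$ are the $c_ie_\xi^2$ and the $q_a^2$, and every $u_j$ is positive on $Z$. The sum $\Theta:=\sum_jt_j$ vanishes in $\K$ exactly on $Z$. Rescale so that $0\le\Theta<1$ on $\K$, and put
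\[
u_j':=(1-\Theta)^Nu_j+F\sum_{\nu=0}^{N-1}(1-\Theta)^\nu .
\]
Then $\sum_ju_j't_j=F$. On a fixed neighbourhood of $Z$ in $\K$, each $u_j'$ is positive. On the rest of $\K$, the first term tends uniformly to zero, while the second is at least $F$, which is bounded away from zero. For large $N$, Lemma \ref{krivine} applies to every $u_j'$.
\end{proof}

The size $r+1$ is optimal among hierarchies on $[0,1]^n$ whose matrices $M_i(\x)=A_i(\y(\x))$ are polynomial. Indeed, if $M_i$ has size at most $r$, then for almost all $\xi_1,\ldots,\xi_r$ the space $\bigcap_j\ker M_i(\xi_j)$ is the common kernel of all $M_i(\x)$. The reason is that each generic point lowers the dimension until this kernel is reached. A term $\langle Q_i,M_i\rangle$ with $Q_i\succeq0$ that vanishes at all $\xi_j$ is then zero. So $\prod_j|\x-\xi_j|^2$ is not solved.

\section{Computational issues}

\subsection{Loss of accuracy}
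Where exactness is lost, a larger fixed $k$ still gives a higher order of convergence.

\begin{theorem}\label{rate}
If $f-t$ has a Sparse-PUT certificate, then $\rho_d^k\ge t-O(d^{-k-1})$ for every fixed $k\ge0$. The exponent cannot be improved.
\end{theorem}
\begin{proof}
Consider a term $hq^2$ of the certificate, and let $g$ be the vector of the $g_j$ of its clique. In that clique $\x=X(g(\x))$ for a polynomial map $X$. The polynomials
\[
B_\beta:=\prod_j\binom N{\beta_j}g_j^{\beta_j}(1-g_j)^{N-\beta_j},\qquad 0\le\beta_j\le N,
\]
add up to one. Let $T_\beta q$ be the Taylor polynomial of degree $k$ of $q$ at $X(\beta/N)$. Then $q-T_\beta q$ is a finite sum $\sum_\alpha q_\alpha(\x)(\beta/N-g)^\alpha$ over multi-indices of degree greater than $k$. The $q_\alpha$ depend linearly on $q$ and do not depend on $N$ or $\beta$.

Write $O(N^{-a})$ for polynomials of bounded degree with coefficients of that order. For $\alpha$ of degree $j$, the binomial central moment $\sum_\beta B_\beta(\beta/N-g)^\alpha$ is $O(N^{-j/2})$. Thus $Dq:=\sum_\beta B_\beta(q-T_\beta q)$ is $O(N^{-(k+1)/2})$, and $D^2q=O(N^{-k-1})$. For $q':=q+Dq$ we have $q'-Dq'=q-D^2q$, so
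\[
\sum_\beta B_\beta(T_\beta q')^2=(q-D^2q)^2-(Dq')^2+\sum_\beta B_\beta(q'-T_\beta q')^2=q^2+O(N^{-k-1}).
\]
Make this replacement in every term, with $N$ a small fixed fraction of $d$. The errors are clique polynomials of bounded degree. By Lemma \ref{krivine}, applied to $C\pm\x^\alpha$ for finitely many monomials, they are absorbed by a constant of order $d^{-k-1}$.

For sharpness, take $f=(x-1/2)^{2k+2}$ on $[0,1]$ and suppose that $f+\epsilon=\sum h\sigma\in\cC_d^k$. Put $x=1/2+\tau/\sqrt d$. For $|\tau|\le3$ and large $d$ we have $\log h=a_0+a\tau+O(1)$, uniformly in $h$. Since $\sigma\ge0$ has degree at most $2k$, equivalence of norms gives, for all $A>0$ and $0<\delta<1$,
\[
\int_{-1}^1h\sigma\,d\tau\le Ce^{2A}\delta^{-2k-1}\int_{-\delta}^\delta h\sigma\,d\tau+Ce^{-A}\int_{-3}^3h\sigma\,d\tau .
\]
The first term covers $|a|\le A$ and the second covers $|a|>A$. Sum over the certificate and put $\epsilon':=\epsilon d^{k+1}$. We get
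\[
1\le C'e^{2A}(\delta^2+\delta^{-2k}\epsilon')+C'e^{-A}(1+\epsilon').
\]
Fixing $A$ large and then $\delta$ small bounds $\epsilon'$ away from zero.
\end{proof}

\subsection{Branch \& Bound}
Relaxations of fixed block size were suggested in \cite{sbsos} as bounding procedures for Branch \& Bound. The proofs of Theorems \ref{dense}(b) and \ref{sparse}(c) use only a neighbourhood of $\theta$, so they apply to every box having $\theta$ in its interior. Suppose that the boxes and their relaxations come from a countable family of block size at most $b$, and are sparse in the case of Theorem \ref{sparse}. Then for almost every $\theta$, no finite search tree closes the gap for $f_\theta$ exactly.

\section{Conclusion}
No number of semidefinite blocks of bounded size reproduces the finite convergence of the standard SOS hierarchy, even in fixed dimension and degree. For dense problems the obstruction requires infinitely many minimizers. For sparse problems it already occurs at a single degenerate minimizer, so the agreement between BSOS and Sparse-BSOS observed in \cite{sbsos} cannot be guaranteed by any sparse hierarchy of bounded block size.

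The lower bounds do not cover methods whose constraints are built from the real coefficients of the objective. It remains open where the necessary block size lies between our linear bound and the polynomial size used by PUT, and whether Theorem \ref{finite} extends to curves of minimizers.

\end{document}
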